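# On the Undecidability of Positive-Semidefiniteness for Fuzzy Equivalence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite family of membership functions induces a fuzzy equivalence relation, the minimum of their biimplications. Moser (2006) asked how the positive-semidefinite fuzzy equivalence relations, that is, the kernels among them, can be characterized. We show that no effective characterization exists. For the Łukasiewicz t-norm, two membership functions always yield a kernel. For three, the question is undecidable, even if they are continuous, strictly increasing and piecewise linear functions of one variable. More generally, we obtain a dichotomy for every aggregation built from minima and weighted means. Either it reduces, after a change of features and an affine rescaling, to a single weighted mean, or it is undecidable whether it yields a kernel. Undecidability is also proved for the Product t-norm. It follows that positive-semidefiniteness is undecidable for piecewise linear functions on the unit square, and negative type is undecidable for polygonal arcs in $\ell_\infty^3$.

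**Keywords:** kernel, fuzzy equivalence relation, triangular norm, undecidability, zonotope

## 1. Motivation

A similarity measure designed from expert knowledge can serve as an inner product only if it is positive-semidefinite. In fuzzy logic, such knowledge is expressed by membership functions $\mu_1,\dots,\mu_m$ and a t-norm $T$. The similarity induced by this rule base is

$$E(x,y)=\min_{1\le i\le m}\overleftrightarrow{T}(\mu_i(x),\mu_i(y)). \tag{1}$$

Moser (2006) proved that every $[0,1]$-valued kernel with unit diagonal has such a representation, for a suitable t-norm and a possibly infinite family. He identified the characterization, or at least the construction, of positive-semidefinite fuzzy equivalence relations as the main mathematical question. He also showed that (1) is always a kernel for the Minimum t-norm. For the Łukasiewicz and Product t-norms he treated one membership function, and then replaced the minimum in (1) by a weighted arithmetic or geometric mean. Formula (1) itself remained open for these two t-norms.

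We prove that in both cases no algorithm decides whether (1) is a kernel. Nor can any effective system of construction rules generate exactly the rule bases that yield kernels. In the Łukasiewicz case we locate the threshold exactly, at three membership functions. We also show that, among all aggregations composed of minima and weighted means, only those reducible to a single weighted mean can escape undecidability.

It is classical that the maximum norm behaves badly from dimension three on: no non-constant continuous function of it is positive-definite on all of $\mathbb R^3$ (Misiewicz, 1989). This shows that some rule bases fail, but says nothing about recognizing them. Zaefferer et al. (2018) search for indefinite Gram matrices empirically; our results imply that no computable sample size makes such a search conclusive. Our undecidability is not inherited from pointwise questions, as it can be for expressions involving the sine (Richardson, 1968). For piecewise linear functions, positive-semidefiniteness on all $n$-point sets is decidable for each $n$ (Tarski, 1951).

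The closest results we know concern operator algebras. Fritz et al. (2014) study the computability of norms in group algebras, and Mehta et al. (2023) prove that positivity is undecidable in tensor products of free algebras. We borrow the idea of representing a computation by a vector annihilated by local constraints from Hamiltonian complexity (Kitaev et al., 2002; Cubitt et al., 2015). The dilation isometries we use are familiar from Cuntz (2008). What is new here is to run the computation on the frequencies of a test function, and to realize the resulting quadratic form exactly by a rule base.

Section 2 collects the prerequisites. Section 3 translates machines into quadratic forms, and Section 4 translates these forms into rule bases. Two computations are deferred to the appendix.

## 2. Prerequisites

This section fixes the notation and states the two external results used in the reductions.

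### 2.1 Kernels

By a *measure* $\nu$ on a set $\mathcal X$ we mean a finitely supported signed measure. For symmetric $k:\mathcal X^2\to\mathbb R$ we write $k(\nu)=\sum_{x,y}k(x,y)\nu(x)\nu(y)$.

**Definition 1** *The function $k$ is a* kernel *if $k(\nu)\ge0$ for all $\nu$. It is* conditionally positive-semidefinite *if this holds for all $\nu$ of total mass zero.*

The weaker property suffices for support vector machines with an offset (Schölkopf and Smola, 2002). A metric $d$ has *negative type* if $-d$ is conditionally positive-semidefinite.

If $\nu,\nu'$ have mass zero and $\alpha,\beta$ are real functions, the formula $|s-t|=\int(\mathbf 1_{s>z}-\mathbf 1_{t>z})^2dz$ gives

$$-\frac12\sum_{x,y}|\alpha(x)-\beta(y)|\,\nu(x)\nu'(y)=\int\nu\{\alpha>z\}\,\nu'\{\beta>z\}\,dz. \tag{2}$$

### 2.2 Biimplications and Their Aggregation

The Łukasiewicz and Product biimplications are

$$\overleftrightarrow T_L(a,b)=1-|a-b|,\qquad \overleftrightarrow T_P(a,b)=\min(a/b,\,b/a),$$

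the latter for $a,b>0$. By distributivity, any nesting of minima and rational weighted means takes the following form once unused arguments are removed.

**Definition 2** *A* polyhedral aggregation *is a function $A(v)=\min_j\sum_{i=1}^m\lambda_{ji}v_i$, given by finitely many rational probability vectors $\lambda_j$, in which every argument occurs with some positive weight. Its* polytope *$P_A$ is the convex hull of all vectors $(\pm\lambda_{j1},\dots,\pm\lambda_{jm})$.*

With the norm $\|z\|_A=\max_{p\in P_A}\langle p,z\rangle$ and $\mu=(\mu_1,\dots,\mu_m)$, we have

$$E_A(x,y):=A\Big(\big(\overleftrightarrow T_L(\mu_i(x),\mu_i(y))\big)_{i}\Big)=1-\|\mu(x)-\mu(y)\|_A. \tag{3}$$

By the triangle inequality, $E_A$ is a $T_L$-equivalence.

A *zonotope* is a Minkowski sum of finitely many segments. The following criterion is classical; see Bolker (1969) or Schneider (2014, Section 3.5).

**Theorem 3** *A polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric.*

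### 2.3 Register Machines

A *machine* $M$ has finitely many states, including $\mathrm{start}$ and $\mathrm{halt}$, and one register containing an integer $n$. Each state other than $\mathrm{halt}$ carries one instruction of the following kinds, with $p\in\{2,3\}$:

- Multiply $n$ by $p$ and go to state $q'$.
- If $p$ divides $n$, divide $n$ by $p$ and go to $q'$; otherwise go to $q''$.

These are two-counter machines, with the exponents of 2 and 3 as counters. We say that $M$ *halts* if it reaches $\mathrm{halt}$ from the configuration $(\mathrm{start},1)$.

**Theorem 4** (Minsky, 1967, Chapter 14) *The set of machines that do not halt is not recursively enumerable.*

We prefix every machine with two loops that remove all factors 2 and 3 from the register. On input $0$ the first loop runs forever, and factors coprime to 6 never affect the sequence of states. Hence a machine that does not halt reaches $\mathrm{halt}$ from no configuration $(\mathrm{start},n)$, $n\in\mathbb Z$.

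Throughout, piecewise linear functions have finitely many pieces and rational data. All objects and constants are computed from $M$ without knowing whether it halts. The notation $X\lesssim Y$ means $X\le CY$ for such a computable constant $C$. Each requirement that a parameter be sufficiently large or small amounts to finitely many explicit inequalities.

## 3. Representing Computations by Quadratic Forms

Let $Z$ be a disjoint union of compact intervals $Z_1,\dots,Z_K$. For real $f\in L^2(Z)$ put

$$[f]=\sup_J\Big|\int_Jf\Big|,$$

where $J$ runs over the subintervals of the $Z_i$. This is a seminorm, and $[f]\lesssim\|f\|$.

**Definition 5** *A continuous quadratic form $\Phi$ on $L^2(Z)$* encodes *$M$ if the following hold:*

*(i) if $M$ halts, then $\Phi(f)<0$ for some $f$;*

*(ii) if $M$ does not halt, then $[f]^2\lesssim\Phi(f)$ for all $f$.*

Call a measure $\nu$ *balanced* if it has mass zero on each $Z_i$. For $x\in Z_i$ put $f_\nu(x)=\nu\{y\in Z_i:y>x\}$. The margin in (ii) allows us to pass from balanced measures to arbitrary ones.

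**Lemma 6** *Let $k_0$ be symmetric on $Z^2$, and continuous and piecewise linear on each $Z_i\times Z_j$. Suppose that $k_0(\nu)=\Phi(f_\nu)$ for balanced $\nu$, where $\Phi$ encodes $M$. Let $B$ be a positive-definite rational $K\times K$ matrix, and let $k_H=k_0+HB_{ij}$ on $Z_i\times Z_j$. For all $H$ above a computable bound, $k_H$ is a kernel if $M$ does not halt, and is not conditionally positive-semidefinite if $M$ halts.*

**Proof.** If $M$ halts, then by density $\Phi$ is negative on a step function. Every step function equals some $f_\nu$ almost everywhere, with $\nu$ balanced. Then $k_H(\nu)=\Phi(f_\nu)<0$.

Suppose that $M$ does not halt, and let $o_i$ be the left endpoint of $Z_i$. Write an arbitrary measure as $\nu=\nu^0+\sum_im_i\delta_{o_i}$ with $\nu^0$ balanced, and put $f=f_{\nu^0}$. Integration by parts gives

$$k_H(\nu)=\Phi(f)+2\sum_im_i\int_Z\partial_xk_0(o_i,x)f(x)\,dx+\sum_{i,j}m_im_j\big(k_0(o_i,o_j)+HB_{ij}\big).$$

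The derivatives are explicit step functions. Thus, for computable $c,C>0$ independent of $H$,

$$k_H(\nu)\ge c[f]^2-2C|m|[f]+(cH-C)|m|^2.$$

This is non-negative as soon as $cH\ge C+C^2/c$. ■

The next proposition contains the simulation of the machine.

**Proposition 7** *From $M$ one can compute an integer $N$ and operators $L_1,\dots,L_R:L^2[0,N]\to L^2[0,1]$ such that*

$$\Psi(g)=\sum_{r=1}^R\|L_rg\|^2-\int_0^1g^2$$

*encodes $M$. Each $L_rg$ is a finite sum of terms $c_i\,g\circ\varphi_i$. Here $c_i>0$ is rational, and $\varphi_i$ is the increasing affine map of $[0,1]$ onto a rational interval $J_i$ contained in one of $[0,1],\dots,[N-1,N]$. Different terms of the same $L_r$ use different unit intervals.*

**Proof.** For $p\in\{2,3,5\}$, consider the following isometry of $L^2[0,1]$ and its adjoint:

$$S_pu(\theta)=u(p\theta\bmod1),\qquad S_p^*u(\theta)=\frac1p\sum_{j=0}^{p-1}u\Big(\frac{\theta+j}p\Big).$$

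For $e_n(\theta)=e^{2\pi\mathrm in\theta}$ we have $S_pe_n=e_{pn}$. Moreover, $S_p^*e_n=e_{n/p}$ if $p\mid n$, and $S_p^*e_n=0$ otherwise.

Let $u=(u_q)$ have one component in $L^2[0,1]$ for each of the $N_0$ states. Define $Vu$ by adding up the following contributions:

- A multiplying state $q$ sends $S_pu_q$ to component $q'$.
- A dividing state $q$ sends $S_p^*u_q$ to $q'$ and $(I-S_pS_p^*)u_q$ to $q''$.
- The state $\mathrm{halt}$ sends nothing.

Identify the configuration $(q,n)$ with $e_n$ placed in component $q$. Then $V$ maps every configuration to its successor, and halting configurations to zero. It preserves real functions, commutes with $S_5$ applied componentwise, and has norm at most $2N_0$. Put $\beta=1/(4N_0)$ and

$$\Psi_0(u)=\sum_{q\ne\mathrm{start}}\|(u-\beta Vu)_q\|^2+\sum_q\|(I+S_5)u_q\|^2.$$

*Case 1: $M$ does not halt.* Split $u-\beta Vu=v+v'$, where $v$ is supported on the start component and $v'$ on the others. Then

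$$u=\sum_{t\ge0}\beta^tV^t(v+v').$$

No start configuration leads to $\mathrm{halt}$, so $(V^tv)_{\rm halt}=0$ for all $t$. Hence $\|u_{\rm halt}\|\le2\|v'\|$.

For an interval $J\subseteq[0,1]$ let $\chi=\mathbf 1_J-|J|$. The function $(S_5^*)^t\chi$ averages $\chi$ over $5^t$ points with spacing $5^{-t}$, so it is bounded by $5^{-t}$. Therefore

$$\psi=\tfrac12|J|+\sum_{t\ge0}(-S_5^*)^t\chi$$

satisfies $\|\psi\|\le2$ and $(I+S_5^*)\psi=\mathbf 1_J$. Pairing with $u_q$ gives $[u_q]\le2\|(I+S_5)u_q\|$. Altogether,

$$\|u_{\rm halt}\|^2+\sum_q[u_q]^2\le4\Psi_0(u). \tag{4}$$

*Case 2: $M$ halts.* Let $(q_t,n_t)$ be its finite run. Let $u^0$ be the sum over $t$ of the functions $\beta^t\cos(2\pi n_t\theta)$, placed in component $q_t$. By telescoping, $u^0-\beta Vu^0$ is supported on the start component. The same then holds with $u^0$ replaced by

$$u=\sum_{j=0}^{l-1}(-S_5)^ju^0.$$

Since $(I+S_5)u=u^0-(-S_5)^lu^0$, and distinct positive frequencies are orthogonal,

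$$\Psi_0(u)\le4\|u^0\|^2,\qquad\|u_{\rm halt}\|^2=l\,\|u^0_{\rm halt}\|^2\to\infty\quad(l\to\infty). \tag{5}$$

*The normal form.* Cut $[0,1]$ into 30 equal intervals and rescale each to $[0,1]$. This writes $30\Psi_0$ as a sum of squared norms of expressions $\sum c\,u_q\circ\varphi$. The coefficients $c$ are non-zero rationals, and the maps $\varphi:[0,1]\to[0,1]$ are increasing and affine.

For each occurrence of a term $c\,u_q\circ\varphi$, introduce two new unknown functions $z,z'$ and two new expressions $u_q+z$ and $z+z'$. Replace the term by $c\,z'\circ\varphi$ if $c>0$, and by $|c|\,z\circ\varphi$ if $c<0$. Now all coefficients are positive, and no unknown occurs twice in an expression.

Place all $N$ unknowns side by side to form $g\in L^2[0,N]$, with $u_{\rm halt}$ on $[0,1]$. Let $\Psi_1(g)$ be the sum of the squared norms of all expressions. The triangle inequality bounds $\|z+u_q\|^2$, $\|z'-u_q\|^2$ and then $\Psi_0(u)$ by computable multiples of $\Psi_1(g)$.

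In Case 1, inequality (4) therefore gives $\int_0^1g^2+[g]^2\le C^2\Psi_1(g)$ for a computable integer $C$. Let the $L_r$ be the expressions multiplied by $C$. Then $\Psi(g)\ge[g]^2$ in Case 1. In Case 2, the choice $z=-u_q$, $z'=u_q$ gives $\Psi_1=30\Psi_0$, and (5) makes $\Psi$ negative. ■

The negative term in $\Psi$ must now be expressed through interactions that a norm can produce. The following intermediate object serves this purpose.

**Definition 8** *A* network *is a finite set of* links. *Link $i$ has a weight $w_i>0$ and may belong to one* row. *It may also carry an interval $J_i\subseteq[c-1,c]$, where $c\in\{1,\dots,N\}$ is called its* column. *Some links with an interval are designated* auxiliary. *No two links share both a row and a column.*

Let $\varphi_i$ be the increasing affine map of $[0,1]$ onto $J_i$. Given $f_i\in L^2[0,1]$ for each link, extend $f_i\circ\varphi_i^{-1}$ by zero to $[0,N]$. Let $G$ be the sum of these functions over the auxiliary links, and $F$ their sum over the other links with an interval. For $0\le\omega<1$ define

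$$\Phi(f)=\sum_iw_i\|f_i\|^2+\sum_{\text{rows }r}\Big\|\sum_{i\in r}f_i\Big\|^2+\|F+G\|^2-(1-\omega)\|G\|^2. \tag{6}$$

**Proposition 9** *Let the data of Proposition 7 be given, together with rationals $0\le\omega<1$ and $W>0$ and a finite list of rational intervals, each within one column. One can compute an even integer $n$, a partition of $[0,N]$ refining the unit intervals, and rational weights $w_i\ge W$ such that (6) encodes $M$ for the network consisting of:*

*(a) for each term of $L_r$, a link in row $r$ carrying the interval of that term;*

*(b) in each row $r\le R$, links without an interval, one more than $L_r$ has terms;*

*(c) for each interval in the list, a link without a row;*

*(d) for each cell of the partition, $n$ links without a row;*

*(e) for each unit interval, $n$ auxiliary links, each forming a new row together with one* companion *link that has no interval.*

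The proof consists of completing squares and is given in Appendix A.1.

## 4. Constructing Rule Bases from Computations

We begin with formula (1) for the Łukasiewicz t-norm.

**Theorem 10** *From a machine $M$ one can compute continuous, strictly increasing, piecewise linear functions $\mu_1,\mu_2,\mu_3:[0,1]\to[0,1]$ such that*

$$E(x,y)=\min_{i=1,2,3}\overleftrightarrow T_L(\mu_i(x),\mu_i(y))$$

*is a kernel if $M$ does not halt, and is not even conditionally positive-semidefinite if $M$ halts. Both properties are therefore undecidable. With at most two membership functions, on any universe, the relation is always a kernel.*

**Proof.** The last assertion is proved in Appendix A.2. For the first, we arrange the network of Proposition 9, with $\omega=0$ and $W=4$, as a polygonal path $(a(t),b(t))$ starting at $(N,0)$.

*The path.* Stage $r=1,\dots,R$ starts at $(N,1-r)$ and treats the terms of $L_r$ in order of decreasing column. For a term with interval $J_i$, the path makes three moves:

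1. It moves horizontally leftwards to $(\max J_i,\,1-r)$.
2. It moves diagonally to $(\min J_i,\,-r)$.
3. It moves vertically up to height $1-r$.

After the last term, it descends vertically to height $-r$ and returns horizontally to $(N,-r)$. The diagonal pieces are the links (a) and the vertical pieces are the links (b). The horizontal pieces of positive length, cut at the integers, supply the list for (c).

Apply Proposition 9 to this list. The path continues with $n$ horizontal passes across $[0,N]$ at height $-R$, which form the links (d). It then descends along $a=N$ in $nN$ unit steps, which form the companions. Finally, it makes $n$ passes across $[0,N]$, rising by one in each unit step, and ends at height $-R$. These last steps are the auxiliary links.

Traverse each of the $K$ links in unit time. Let $t_0$ be the time at which the auxiliary links begin, and put $\bar a(t)=a(\max(t,t_0))$. Writing $\Delta$ for the increment between times $s<t$, we claim that

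$$\max(0,\Delta a,\Delta b)=(\Delta a)_++(\Delta b)_+-(\Delta\bar a)_+. \tag{7}$$

If $s\ge t_0$, then $\Delta\bar a=\Delta a$ and $\Delta b\ge|\Delta a|$, so (7) holds. If $s<t_0$, then $\Delta\bar a\le0$, and it suffices to show that $\Delta b>0$ implies $\Delta a\le0$. There are only two ways to have $\Delta b>0$. Either $s$ and $t$ lie in the same stage, before its horizontal return, where $a$ is non-increasing. Or $s$ lies on the final descent, where $a(s)=N$. This proves (7).

*The membership functions.* Let $\tau$ be continuous with slope $w_i$ on link $i$, and set

$$\sigma_1=\tfrac12(\tau-a-b+\bar a),\qquad\sigma_2=\sigma_1+a,\qquad\sigma_3=\sigma_1+b.$$

These functions are strictly increasing, because $\tau'\ge4$ and the slopes of $a,b,\bar a$ have modulus at most one. By (7) and $z_+=(z+|z|)/2$,

$$d(s,t):=\max_i|\Delta\sigma_i|=\Delta\sigma_1+\max(0,\Delta a,\Delta b)=\tfrac12\big(|\Delta\tau|+|\Delta a|+|\Delta b|-|\Delta\bar a|\big). \tag{8}$$

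*The quadratic form.* Let $\nu$ have mass zero on $[0,K]$, and let $f=f_\nu$. For continuous piecewise linear $\alpha$ and all but finitely many $z$,

$$\nu\{\alpha>z\}=\sum_{t:\,\alpha(t)=z}\operatorname{sgn}(\alpha'(t))\,f(t). \tag{9}$$

Orient each link with an interval by increasing $a$. Orient each vertical link so that $b$ changes in the same direction as on the diagonal links of its row. For the link occupying $[i-1,i]$, put $f_i(\theta)=f(i-1+\theta)$ if the path follows this orientation, and $f_i(\theta)=-f(i-\theta)$ otherwise.

By (2) and (9), the four terms of (8) contribute to $-d(\nu)$, in order,

$$\sum_iw_i\|f_i\|^2,\qquad\|F+G\|^2,\qquad\sum_{\text{rows }r}\Big\|\sum_{i\in r}f_i\Big\|^2,\qquad-\|G\|^2.$$

For the third term, note that each strip between consecutive integer heights is crossed by exactly the links of one row. Thus $-d(\nu)$ equals (6) with $\omega=0$. Since $[f]\le\sum_i[f_i]$, this form also encodes $M$ as a form on $L^2[0,K]$.

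Apply Lemma 6 with a single interval, $k_0=-d$ and $B=(1)$. Choose $H$ above the resulting bound and above all $\sigma_i(K)-\sigma_i(0)$. Then the functions

$$\mu_i(x)=\frac{\sigma_i(Kx)-\sigma_i(0)}{H}$$

satisfy $H\,E(x,y)=H-d(Kx,Ky)$, which proves the theorem. ■

**Corollary 11**

*(i) The triples of continuous, strictly increasing, piecewise linear membership functions for which $E$ is a kernel are not recursively enumerable. Every sound effective proof system therefore fails to certify some of them.*

*(ii) No computable function of such a triple bounds the size of the smallest indefinite Gram matrix, when one exists.*

*(iii) It is undecidable whether a rational ReLU network with two inputs and two hidden layers is a kernel on $[0,1]$.*

*(iv) It is undecidable whether a rational polygonal arc in $\ell_\infty^3$ has negative type.*

**Proof.** Part (i) follows from Theorems 4 and 10. A bound as in (ii) would turn the problem into a first-order sentence about the real field, which is decidable (Tarski, 1951). For (iii), use (8): one hidden layer computes the univariate functions, and a second computes the absolute values. For (iv), take the arc $(\sigma_1,\sigma_2,\sigma_3)$. ■

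By Schoenberg (1938), the property in (iv) is equivalent to $\exp(-t\|x-y\|_\infty)$ being a kernel on the arc for every $t>0$.

One might hope to avoid Theorem 10 by softening the minimum. The next theorem determines when this helps.

**Theorem 12** *Fix a polyhedral aggregation $A$.*

*(i) If $P_A$ is a zonotope, then for all membership functions $E_A=1-t+t\tilde E$. Here $t>0$ depends only on $A$, and $\tilde E$ is a weighted mean of Łukasiewicz biimplications of affine functions of $\mu$. In particular, $E_A$ is always conditionally positive-semidefinite.*

*(ii) If $P_A$ is not a zonotope, then from $M$ one can compute piecewise linear membership functions on $[0,1]$, possibly with jumps, such that $E_A$ is a kernel if $M$ does not halt, and is not conditionally positive-semidefinite if $M$ halts.*

Part (i) restates the classical connection between zonotopes and $\ell_1$; see Appendix A.2. For part (ii) we keep the links separate and work on $Z=\{1,\dots,K\}\times[0,1]$.

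For links $i,j$, possibly equal, let $\omega_{ij}=0$ unless they have a common column. If they do, let $\omega_{ij}=\omega$ when both are auxiliary, and $\omega_{ij}=1$ otherwise. Define $D$ on $Z^2$ by

$$D_{ij}(\theta,\theta')=\big(w_i\mathbf 1_{i=j}+\mathbf 1_{i,j\text{ in a common row}}\big)|\theta-\theta'|+\omega_{ij}|\varphi_i(\theta)-\varphi_j(\theta')|.$$

Then $D_{ii}=\ell_i|\theta-\theta'|$ with $\ell_i\ge w_i$. By (2),

$$-\tfrac12D(\nu)=\Phi(f_\nu)\quad\text{for balanced }\nu. \tag{10}$$

**Proof of Theorem 12(ii).** We use one elementary fact. Let $h$ be the support function of a polytope, and let $h_z$ be that of its face in direction $z$. Comparing values at the vertices shows that

$$h(\Lambda z+\zeta)=\Lambda h(z)+h_z(\zeta) \tag{11}$$

for all $\zeta$ in a given bounded set and all sufficiently large $\Lambda$.

*The face.* By Theorem 3, $P_A$ has a two-dimensional face $\Pi$ that is not centrally symmetric. It is a proper face, since $P_A=-P_A$. Choose a rational vector $e$ with $\|e\|_A=1$ whose maximizers over $P_A$ form $\Pi$. Let $U$ be the plane through the origin parallel to $\Pi$, and let $h$ be the support function of $\Pi$. By (11),

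$$\|ve+\zeta\|_A=v+h(\zeta)\quad\text{for bounded }\zeta\text{ and large }v. \tag{12}$$

Call $u$ a half-vector of the segment $[p-u,p+u]$. As $\Pi$ is not centrally symmetric, some edge is longer than the opposite face, which is a parallel edge or a vertex. Let $u_a$ be a half-vector of this edge, and let $n_a\in U$ be a rational outer normal. The opposite face has half-vector $\omega u_a$ with rational $0\le\omega<1$. Choose a second edge, not parallel to the first, with half-vector $u_b$ and rational outer normal $n_b\in U$.

Fix $W$ so large that (12) holds whenever $\zeta\in U$, $|\langle u_a,\zeta\rangle|\le1$, $|\langle u_b,\zeta\rangle|\le1$ and $v+h(\zeta)\ge W$. Take the network of Proposition 9 for these $\omega,W$ and the empty list.

*The segments.* Define affine maps $\zeta_i:[0,1]\to U$ by

$$\langle u_a,\zeta_i(\theta)\rangle=\varphi_i(\theta),\qquad\langle u_b,\zeta_i(\theta)\rangle=\theta.$$

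The first right-hand side is replaced by zero if the link has no interval, and the second if it has no row. With $v_i=\ell_i-h(\zeta_i')$, the choice of $W$ gives $\|v_ie+\zeta_i'\|_A=\ell_i$.

*Their positions.* For the purpose of placement only, give each link lacking a row or a column a private one. Number the rows so that those containing auxiliary links have the highest numbers. Then number the links $1,\dots,K$ by running first through the other rows in increasing order, and afterwards through the auxiliary rows in decreasing order. Within a row, proceed by increasing column. Put

$$z_i=\operatorname{column}(i)\,n_b+\eta\operatorname{row}(i)\,n_a.$$

Choose a rational $\eta>0$ such that $z_j-z_i$ is parallel to no edge normal of $\Pi$ when $i,j$ differ in both row and column. Only finitely many values of $\eta$ are excluded.

For $i<j$, the face of $\Pi$ in direction $z_j-z_i$ then has the following half-vector $u_{ij}$.

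| Links $i<j$ | Direction of $z_j-z_i$ | $u_{ij}$ |
|---|---|---|
| same row | $n_b$ | $u_b$ |
| same column, not both auxiliary | $n_a$ | $u_a$ |
| same column, both auxiliary | $-n_a$ | $\omega u_a$ |
| all other pairs | not an edge normal | $0$ |

In every case $|\langle u_{ij},\zeta_j(\theta')-\zeta_i(\theta)\rangle|=D_{ij}(\theta,\theta')$. Now define

$$\sigma(i,\theta)=(iH+v_i\theta)e+\Lambda z_i+\zeta_i(\theta).$$

Fix $\Lambda$ so large that (11) applies to $h$, to each $z_j-z_i$ with $i<j$, and to all $\zeta_j(\theta')-\zeta_i(\theta)$. The support function of $[p-u,p+u]$ is $\langle p,\cdot\rangle+|\langle u,\cdot\rangle|$. Hence, by (12), for all large $H$ and all $i,j$,

$$d:=\|\sigma(i,\theta)-\sigma(j,\theta')\|_A=H|i-j|+D_{ij}(\theta,\theta')+\psi_{ij}(\theta,\theta'),$$

where $\psi_{ij}$ is affine and independent of $H$, and $\psi_{ii}=0$.

Affine terms vanish on balanced measures. By (10), the function $k_0=-D-\psi$ therefore satisfies $k_0(\nu)=2\Phi(f_\nu)$ for balanced $\nu$. The matrix $B_{ij}=K-|i-j|$ is positive-definite, being the Gram matrix of the linearly independent indicators of the sets $\{i,\dots,i+K-1\}$. So Lemma 6 applies to $HK-d=k_0+HB$.

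Fix a sufficiently large $H$. Translate $\sigma$ and divide it by some $H'\ge HK$ to obtain $\mu:Z\to[0,1]^m$. Then

$$H'E_A=(H'-HK)+(HK-d)$$

has the required properties. Finally, place the components of $Z$ disjointly in $[0,1]$, and extend $\mu$ to the gaps by one of its existing values. Duplicating a point affects neither property. ■

As an example, let $A$ be an ordered weighted average of $m\ge3$ arguments, with rational weights that do not increase from the smallest argument to the largest. By Dilworth and Koldobsky (1995), its norm embeds in $L_1$, so that case (i) holds, exactly when the weights form an arithmetic progression. All other such weights lead to an undecidable problem.

The same network settles formula (1) for the Product t-norm.

**Theorem 13** *Given finitely many membership functions $\mu_i:[0,1]\to(0,1]$ whose squares are piecewise rational with rational data, it is undecidable whether $\min_i\overleftrightarrow T_P(\mu_i(x),\mu_i(y))$ is a kernel.*

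**Proof.** Use Proposition 9 with $\omega=0$, $W=5$ and the empty list. No two links share both a row and a column, so we can write

$$D_{ij}(\theta,\theta')=|\alpha_{ij}(\theta)-\alpha_{ji}(\theta')|.$$

Here $\alpha_{ii}(\theta)=\ell_i\theta$. For $i\ne j$, the function $\alpha_{ij}(\theta)$ is $\theta$, $\varphi_i(\theta)$ or $0$; it is non-negative and has slope in $[0,1]$.

Let $B$ have diagonal entries 4 and all other entries 1. By (10) and $\min(s,t)=(s+t-|s-t|)/2$, Lemma 6 applies to

$$k_H=\min\big(\alpha_{ij}(\theta),\alpha_{ji}(\theta')\big)+HB_{ij}.$$

Its diagonal is $v_i(\theta)=4H+\ell_i\theta$. For large $H$, the normalization $E=k_H/\sqrt{v_i(\theta)v_j(\theta')}$ is thus a kernel exactly when $M$ does not halt.

It remains to represent $E$ by a rule base. For each ordered pair $i\ne j$ define

$$\mu_{ij}(l,\theta)=\begin{cases}(H+\alpha_{ij}(\theta))/\sqrt{v_i(\theta)}&\text{if }l=i,\\ \sqrt{v_j(\theta)}&\text{if }l=j,\\ \sqrt H&\text{otherwise.}\end{cases}$$

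After division by $\sqrt H$, these three expressions tend uniformly to $\frac12$, $2$ and $1$ as $H\to\infty$.

Consider two points on different links $i,j$. The biimplications of $\mu_{ij}$ and $\mu_{ji}$ tend to $\frac14$, and for large $H$ their minimum is exactly $E$. All other biimplications tend to at least $\frac12$, so they do not affect the minimum.

Now consider points $\theta<\theta'$ on the same link $i$. The value $E=\sqrt{v_i(\theta)/v_i(\theta')}$ is attained by each $\mu_{ji}$. For $H\ge\ell_i$ we have

$$0\le(\log(H+\alpha_{ij}))'\le1/H\le(\log v_i)',$$

because $\ell_i\ge5$. Hence $|(\log\mu_{ij})'|\le\frac12(\log v_i)'$, and the biimplication of $\mu_{ij}$ is at least $E$. The remaining functions are constant on link $i$.

Thus $E$ has the form (1). Scale the $\mu_{ij}$ into $(0,1]$, which changes no ratio, and pass to the universe $[0,1]$ as before. ■

## 5. Conclusion

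Among the three t-norms for which Moser (2006) constructed kernels, the Minimum is the only one for which positive-semidefiniteness of a finite rule base can be decided in general. For the Łukasiewicz t-norm, the problem passes from trivial to undecidable between two and three membership functions. For polyhedral aggregations, conditional positive-semidefiniteness is either automatic or undecidable, and it is automatic only for Moser's weighted mean in transformed features.

These results concern the exact property. The eigenvalues of the associated integral operator can still be approximated to any prescribed accuracy. We leave open whether three membership functions suffice in Theorem 13, whether the jumps in Theorem 12(ii) can always be avoided, and whether unconditional positive-semidefiniteness is decidable in every zonotopal case.

## Appendix A.

This appendix supplies the choice of weights and the zonotopal case.

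### A.1 Proof of Proposition 9

Put

$$\varepsilon=\frac{1-\omega}2,\qquad\gamma=\omega+\varepsilon<1,\qquad\kappa=\frac1\gamma-1>0.$$

Let $\delta>0$ be a small rational, and put $\delta'=\delta^2/(1+1/W)$. We call the links (a)–(d) the *main* links.

*The weights.* Give a link of type (a) the weight $|J_i|/(\delta c_i)$, and a link of type (c) the weight $1/\delta$. In each row $r\le R$, give the links (b) equal weights such that

$$\sum_{i\in r}1/w_i=1/W.$$

For small $\delta$ this is possible, and all these weights are at least $W$.

Partition $[0,N]$ at the integers and at the endpoints of the intervals of types (a) and (c). The function

$$\rho_0=\sum_{i\text{ of type (a) or (c)}}\frac{|J_i|}{w_i}\mathbf 1_{J_i}$$

is constant on each cell and proportional to $\delta$. Fix $\delta$ so small that, in addition, $\rho_0<1/\kappa$.

On a cell $J$, let $\rho_J>0$ be the value of $1/\kappa+\delta'\mathbf 1_{[0,1]}-\rho_0$. Give each of the $n$ links (d) carrying $J$ the weight $n|J|/\rho_J$. Then, almost everywhere,

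$$\sum_{i\text{ main}}\frac{|J_i|}{w_i}\mathbf 1_{J_i}=\frac1\kappa+\delta'\mathbf 1_{[0,1]}, \tag{13}$$

where links without an interval contribute zero. Give the companions the weight $W$, and the auxiliary links the weight $n\varepsilon-W/(W+1)$. For large even $n$, all weights are at least $W$.

*The auxiliary links.* An auxiliary link $i$, its companion $i'$ and their row contribute to (6) the amount

$$w_i\|f_i\|^2+W\|f_{i'}\|^2+\|f_i+f_{i'}\|^2=n\varepsilon\|f_i\|^2+(W+1)\Big\|f_{i'}+\frac{f_i}{W+1}\Big\|^2.$$

The $n$ auxiliary functions on a unit interval have average $G\circ\varphi_i/n$. Therefore

$$n\varepsilon\sum_{i\text{ aux}}\|f_i\|^2=\varepsilon\|G\|^2+n\varepsilon\sum_{i\text{ aux}}\Big\|f_i-\frac{G\circ\varphi_i}n\Big\|^2.$$

Define

$$C(f)=\sum_{i\text{ main}}w_i\|f_i\|^2+\sum_{r\le R}\Big\|\sum_{i\in r}f_i\Big\|^2,\qquad\Phi_0(f)=C(f)-\kappa\|F\|^2.$$

Completing the square in $G$ gives

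$$\Phi=\Phi_0+\gamma\Big\|G+\frac F\gamma\Big\|^2+\sum_{i\text{ aux}}\Big(n\varepsilon\Big\|f_i-\frac{G\circ\varphi_i}n\Big\|^2+(W+1)\Big\|f_{i'}+\frac{f_i}{W+1}\Big\|^2\Big). \tag{14}$$

For any functions on the main links, the remaining functions can be chosen so that all squares after $\Phi_0$ vanish.

*The main links.* For $g\in L^2[0,N]$ put $y_i=|J_i|\,g\circ\varphi_i$, or $y_i=0$ if link $i$ has no interval. Then

$$\langle F,g\rangle=\sum_{i\text{ main}}\langle f_i,y_i\rangle,\qquad\|y_i\|^2=|J_i|\int_{J_i}g^2.$$

The form $C$ is given pointwise by a constant positive-definite matrix $Q$. Its block for a row is $\operatorname{diag}(w_i)+\mathbf 1\mathbf 1^\top$, and it is diagonal on the links without a row. Let $f^g=Q^{-1}y$. The inversion formula for a rank-one perturbation, together with (13), yields

$$\begin{aligned}\langle y,Q^{-1}y\rangle&=\sum_{i\text{ main}}\frac{\|y_i\|^2}{w_i}-\frac1{1+1/W}\sum_{r\le R}\Big\|\sum_{i\in r}\frac{y_i}{w_i}\Big\|^2\\&=\frac{\|g\|^2}\kappa+\delta'\int_0^1g^2-\delta'\sum_{r\le R}\|L_rg\|^2\\&=\frac{\|g\|^2}\kappa-\delta'\Psi(g).\end{aligned}$$

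Since $C(f)-2\langle F,g\rangle=C(f-f^g)-\langle y,Q^{-1}y\rangle$, we obtain for all $f$ and $g$

$$\Phi_0(f)+\frac1\kappa\|g-\kappa F\|^2=C(f-f^g)+\delta'\Psi(g). \tag{15}$$

If $M$ halts, choose $g$ with $\Psi(g)<0$ and take $f=f^g$ on the main links. Then $\Phi_0(f)<0$ by (15), and (14) provides a negative value of $\Phi$.

If $M$ does not halt, let $f$ be arbitrary and take $g=\kappa F$. By (14) and (15), $\Phi(f)$ is a sum of non-negative terms, among them $\delta'\Psi(g)$ and $C(f-f^g)$. Hence $[g]^2\lesssim\Phi(f)$ and $\|f_i-f_i^g\|^2\lesssim\Phi(f)$.

Each $f_i^g$ is an explicit linear combination of affine reparametrizations of $g$, so $[f_i^g]\lesssim[g]$. This proves $[f_i]^2\lesssim\Phi(f)$ for the main links. As $F=g/\kappa$, the squares in (14) give the same bound successively for $G$, the auxiliary links and their companions. Thus $\Phi$ encodes $M$. ■

### A.2 The Zonotopal Case

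Write $P_A=\sum_j[-u_j,u_j]$ with $u_j\ne0$, so that $\|z\|_A=\sum_j|\langle u_j,z\rangle|$. On $[0,1]^m$, the functional $\langle u_j,\cdot\rangle$ ranges over an interval $[c_j,c_j+t_j]$, where $t_j=\sum_i|u_{ji}|$. Put

$$\tilde\mu_j=\frac{\langle u_j,\mu\rangle-c_j}{t_j},\qquad t=\sum_jt_j,\qquad\tilde E(x,y)=\sum_j\frac{t_j}t\,\overleftrightarrow T_L(\tilde\mu_j(x),\tilde\mu_j(y)).$$

Then (3) gives $E_A=1-t+t\tilde E$. For $a,b\in[0,1]$,

$$\tfrac12-|a-b|=\tfrac12\int_0^1\operatorname{sgn}(a-z)\operatorname{sgn}(b-z)\,dz,$$

so $\tilde E-\frac12$ is a kernel. Hence

$$E_A=\Big(1-\frac t2\Big)+t\Big(\tilde E-\frac12\Big)$$

is conditionally positive-semidefinite, and is a kernel if $t\le2$. This proves Theorem 12(i).

Finally, $t$ is the sum of the norms of the $m$ coordinate vectors, so $t\le m$. For $m\le2$ the centrally symmetric polytope $P_A$ is always a zonotope. This proves the last assertion of Theorem 10. ■
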